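# The Price of Tucker and CP Decompositions in Low-Rank Multimarginal Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Multimarginal Optimal Transport (LRMOT) minimizes a transport cost over couplings whose unfoldings have nonnegative rank at most $r$. Existing solvers search only among couplings with a nonnegative Tucker or CP decomposition. We show that the rank needed to make up for this restriction is quasi-polynomial for two-body costs and exponential for three-body costs. For every pairwise cost, CP rank $\exp(O(\varepsilon^{-9}\ln^4 r))$ matches LRMOT up to a fraction $\varepsilon$ of the total interaction strength, whatever the number and sizes of the marginals. In contrast, some three-marginal costs with values in $\{0,1\}$ have LRMOT value at most $\varepsilon$, while every Tucker or CP coupling of rank $\exp(r^{\Omega_\varepsilon(1)})$ costs at least $1-\varepsilon$. For quadratic costs with many marginals we obtain finer results. Under attraction, Tucker couplings are asymptotically as good as LRMOT at the same rank. Under repulsion, their error is that of $k$-means, while the error of LRMOT is governed by principal component analysis.

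## 1 Introduction

Averaging a family of datasets (Agueh & Carlier, 2011) and modelling strongly correlated electrons (Di Marino et al., 2017) both require coupling many distributions at least cost. For $d$ marginals with $n$ atoms each, this Multimarginal Optimal Transport (MOT) problem is a linear program in $n^d$ variables.

One remedy is structure in the cost. Tree-structured costs and several other families admit efficient solvers (Haasler et al., 2021; Altschuler & Boix-Adserà, 2023).

Another remedy is structure in the coupling. For two marginals, low-rank optimal transport bounds the nonnegative rank of the plan (Forrow et al., 2019; Scetbon et al., 2021). Clément-Cottuz et al. (2026) extend this idea to $d$ marginals by bounding the nonnegative ranks of the unfoldings, which defines LRMOT. To obtain algorithms, they restrict further to couplings with a nonnegative Tucker or Candecomp/Parafac (CP) decomposition. They bound the error of these restrictions against unconstrained MOT, but not against LRMOT. It is therefore unclear whether the algorithms can reach what the model offers.

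Earlier work on tensors shows that the question is not vacuous. The ordinary CP rank of a three-mode tensor is at most the product of the ranks of two unfoldings, but the nonnegative theory behaves differently. Alexandrov et al. (2022) observe that a nonnegative Tucker core of the size suggested by the unfoldings need not exist. Fournier et al. (2019) answer a question of Nisan (1991) by showing that nonnegative ranks of unfoldings do not characterize monotone branching programs, that is, nonnegative tensor trains. Draisma et al. (2011) find exponential gaps between three-party and two-party communication, using tensors whose unfoldings have full rank. These results concern the representation of one given tensor or function. In a transport problem, any coupling of similar cost will do.

In this work, we compare the optimal values directly. Our contributions are the following:

- For general costs, matching $\mathrm{LRMOT}_r$ with three marginals requires Tucker or CP rank $\exp(r^{\Theta(1)})$ in the worst case (Section 3).
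- For all pairwise costs, a CP rank that is quasi-polynomial in $r$ and independent of $d$ and $n$ suffices (Section 4.1).
- For attractive quadratic costs, Tucker couplings of the same rank lose a factor $1+O(1/d)$ (Section 4.2).
- For repulsive quadratic costs, the errors of the two models are governed by $k$-means and by principal components, respectively (Section 4.3).

## 2 Low-Rank Multimarginal Optimal Transport

Proofs are given in Appendix A.

### 2.1 Tensor operations and notations

We write $[d]=\{1,\dots,d\}$. The marginals $\mathbf a=(a^{(1)},\dots,a^{(d)})$ are probability measures with finite supports $\mathcal X_1,\dots,\mathcal X_d$, and $\Pi(\mathbf a)$ is the set of their couplings. We identify a coupling $\mathcal T$ with the law of a random vector $X=(X_1,\dots,X_d)$, and write $X_{-k}$ for $X$ without its $k$-th entry. The mode-$k$ unfolding $\mathbf T^{(k)}$ is the matrix with rows indexed by $x_k$ and columns by $x_{-k}$. The nonnegative rank $\operatorname{rank}_+$ of a matrix is the least number of nonnegative rank-one matrices that sum to it.

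The total variation distance $\mathrm{TV}$ is half the $\ell_1$ distance. Applied to random variables, it refers to their laws. Mutual information $I$ uses natural logarithms.

### 2.2 Three low-rank problems

Given a cost tensor $\mathcal C$, the value $\mathrm{MOT}$ is the minimum of $\langle\mathcal C,\mathcal T\rangle$ over $\Pi(\mathbf a)$. Following Clément-Cottuz et al. (2026), we consider the same minimum under three constraints:

- $\mathrm{LRMOT}_r$: $\operatorname{rank}_+(\mathbf T^{(k)})\le r$ for every $k$.
- $\mathrm{TuckerMOT}_r$: $\mathcal T(x)=\sum_{s\in[r]^d}\mathcal G_s\prod_k p^{(k)}_{s_k}(x_k)$, for a probability tensor $\mathcal G$ and probability vectors $p^{(k)}_{s_k}$.
- $\mathrm{CPMOT}_r$: $\mathcal T$ is a mixture of at most $r$ product measures.

The three feasible sets are nonempty and compact (see Lim & Comon, 2009).

**Latent variables.** Suppose that $\mathcal T(x)=\sum_{s\le r}p_s(x_k)N_s(x_{-k})$ with nonnegative factors. Taking the $s$-th term as the joint law of $X$ and an index $S_k\in[r]$ gives
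$$X_k\perp X_{-k}\mid S_k. \tag{1}$$
For a coupling feasible for $\mathrm{LRMOT}_r$, we always realize $S_1,\dots,S_d$ on one probability space, conditionally independent given $X$. Each $S_k$ separates one marginal from the others. The Tucker constraint asks for latent variables that separate all the marginals at once.

**Property 2.1.** *For every cost,*
$$\mathrm{MOT}\le \mathrm{LRMOT}_r\le\mathrm{TuckerMOT}_r\le\mathrm{CPMOT}_r\qquad\text{and}\qquad \mathrm{CPMOT}_{dr}\le\mathrm{TuckerMOT}_r .$$

The Tucker and CP problems are thus equivalent up to a factor $d$ in the rank. It remains to compare them with LRMOT.

## 3 General costs

### 3.1 An exponential rank suffices

**Property 3.1.** *If $0\le\mathcal C\le1$ and $R\ge(1+2d/\varepsilon)^r$, then $\mathrm{TuckerMOT}_R\le\mathrm{LRMOT}_r+\varepsilon$.*

The proof is a covering argument that uses only the ordinary ranks of the unfoldings. One might hope that nonnegativity makes a polynomial rank sufficient, as it does for $d=2$, where the three problems coincide. This fails as soon as $d=3$.

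### 3.2 An exponential rank is necessary

**Theorem 3.2.** *There is an absolute constant $\kappa>0$ with the following properties.*

*(i) For every sufficiently large $r$, there are three uniform marginals and a cost $0\le \mathcal C\le1$ such that*
$$\mathrm{CPMOT}_R\ge \mathrm{LRMOT}_r+\tfrac1{400}\qquad\text{for all }R\le\exp(\kappa r^{1/6}).$$

*(ii) For every $\varepsilon\in(0,\frac12)$ and every $r\ge r_0(\varepsilon)$, there are three uniform marginals and a cost with values in $\{0,1\}$ such that*
$$\mathrm{LRMOT}_r\le\varepsilon\qquad\text{and}\qquad\mathrm{CPMOT}_R\ge1-\varepsilon\quad\text{for all }R\le\exp\big(r^{\kappa/\ln(2/\varepsilon)}\big).$$

With three modes, a nonnegative Tucker, tensor train or tensor ring decomposition of rank $R$ has at most $R^3$ product terms. The theorem therefore applies to all these formats, with a smaller $\kappa$. It extends to every $d\ge3$ by adding Dirac marginals, and it still holds if LRMOT constrains the unfoldings along all subsets of modes.

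**The construction.** The atoms are strings, and $u_{kl}$ counts the positions at which marginals $k$ and $l$ agree. Let $h(u)=1+\binom u2$. The good coupling has density proportional to
$$\Phi=u_{12}u_{13}\,h(u_{23})+u_{12}u_{23}\,h(u_{13})+u_{13}u_{23}\,h(u_{12})-u_{12}u_{13}u_{23}. \tag{2}$$
For integers $u\ge0$ we have $h(u)-u=(u-1)(u-2)/2\ge0$. Each unfolding places two marginals on the same side. Their agreement count is then known on that side, and the negative term can be absorbed. No such absorption is possible when all three marginals are separated. We prove that a CP coupling of moderate rank can only add agreements to those that occur by chance, and that this cannot reproduce a negative coefficient.

The polynomial $h(u)-u$ is a variant of the unique disjointness matrix (Razborov, 1992; Fiorini et al., 2015). The new ingredient is the arrangement of three copies on a triangle, so that every unfolding hides one of them.

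## 4 Incorporating cost structure

### 4.1 Pairwise costs

Most costs in applications are sums of two-body terms,
$$\mathcal C(x)=\sum_{k<l}c_{kl}(x_k,x_l),\qquad 0\le c_{kl}\le w_{kl}. \tag{3}$$
We make no assumption on the functions $c_{kl}$ or on the weighted interaction graph $(w_{kl})$.

**Theorem 4.1.** *There is an absolute constant $K$ such that, for every $d$, all marginals, every cost of the form (3), every $r\ge3$ and every $\varepsilon\in(0,1)$,*
$$\mathrm{CPMOT}_R\le\mathrm{LRMOT}_r+\varepsilon\sum_{k<l}w_{kl}\qquad\text{whenever }R\ge\exp\big(K\varepsilon^{-9}\ln^4r\big).$$

By Theorem 3.2, this cannot be proved by approximating the optimal tensor. We instead build a new coupling with nearly the same two-mode marginals, on weighted average. Each strong interaction receives its own latent variable, and these variables are drawn independently. This is consistent only if the latent variables meeting at a marginal are nearly independent. We enforce that by conditioning on a random transcript, each entry of which is computed from a single marginal. Such conditioning preserves (1).

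The conditioning step builds on correlation rounding (Montanari, 2008; Raghavendra & Tan, 2012; Brandão & Harrow, 2016), which handles the weak interactions. The final sampling step is soft covering (Wyner, 1975; Cuff, 2013).

### 4.2 Attractive quadratic costs

Let $\varphi$ map the atoms into a Hilbert space. The next result covers the class of pairwise costs studied by Clément-Cottuz et al. (2026). Its error is relative, and the rank does not increase.

**Property 4.2.** *If $d\ge 2$ and $\mathcal C(x)=\sum_{k<l}\|\varphi(x_k)-\varphi(x_l)\|^2$, then*
$$\mathrm{TuckerMOT}_r\le\Big(1+\frac{d}{(d-1)^2}\Big)\mathrm{LRMOT}_r .$$

### 4.3 Repulsive quadratic costs

Now let all marginals equal a fixed discrete measure $a$, under which $\varphi$ is centered, and take
$$\mathcal C(x)=\Big\|\sum_{k=1}^d\varphi(x_k)\Big\|^2. \tag{4}$$
On $\Pi(\mathbf a)$, this cost equals a constant minus the cost of Property 4.2. For $\varphi(x)=x$ it is the repulsive harmonic cost (Di Marino et al., 2017). The independent coupling has cost of order $d$, which is below the scale $d^2$ resolved by Theorem 4.1.

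Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance of $\varphi$ under $a$, padded with zeros. Let
$$q_r=\min_{z_1,\dots,z_r}\mathbb E_a\min_s\|\varphi-z_s\|^2$$
be the $k$-means error with $r$ centers.

**Theorem 4.3.** *Fix $a$, $\varphi$, and integers $r,J\ge1$ with $\binom{J+2}2\le r$. For the cost (4), as $d\to\infty$, we have $\mathrm{MOT}=O(1)$ and*
$$d\sum_{j\ge r}\lambda_j\le\mathrm{LRMOT}_r\le d\sum_{j>J}\lambda_j+o(d).$$
*For every fixed $R\ge1$, we have $d\,q_R\le\mathrm{TuckerMOT}_R\le d\,q_R+O(1)$.*

**Examples.** Take $\varphi(x)=x$ in $\mathbb R^m$. Then LRMOT of rank $\binom{m+2}2$ has cost $o(d)$ for every centered $a$. On the line, rank $3$ is enough, whereas Tucker and CP couplings cost $\Omega(d)$ unless their rank reaches the number of atoms.

If $a$ is uniform on $\{\pm1\}^m$, then $q_R\ge m-2\ln R$. Indeed, for $Y\sim a$ and any label $S\in[R]$, Pinsker's inequality and the independence of the coordinates give $\mathbb E\|\mathbb E[Y\mid S]\|^2\le2I(Y;S)\le2\ln R$. Tucker couplings of rank $e^{\varepsilon m/2}$ therefore retain a fraction $1-\varepsilon$ of the cost of independence, while LRMOT of rank $O(m^2)$ retains a vanishing fraction.

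## 5 Conclusion

At constant additive accuracy, Tucker and CP decompositions capture LRMOT with quasi-polynomial rank for all two-body costs, and need exponential rank for some three-body costs. They are nearly lossless for barycentric costs with many marginals. For repulsive costs, they miss correlations that LRMOT represents at very low rank.

Our results compare optimal values and do not provide efficient solvers. We do not know whether a rank polynomial in $r$ suffices in Theorem 4.1, nor the exact exponent between Theorem 3.2 and Property 3.1.

## References

- M. Agueh, G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.
- B. Alexandrov, D. DeSantis, G. Manzini, E. Skau. Nonnegative canonical tensor decomposition with linear constraints: nnCANDELINC. *Numer. Linear Algebra Appl.*, 2022. arXiv:1909.07570.
- J. Altschuler, E. Boix-Adserà. Polynomial-time algorithms for multimarginal optimal transport problems with structure. *Math. Program.*, 2023.
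- E. Anderes, S. Borgwardt, J. Miller. Discrete Wasserstein barycenters: optimal transport for discrete data. *Math. Methods Oper. Res.*, 2016.
- F. Brandão, A. Harrow. Product-state approximations to quantum states. *Comm. Math. Phys.*, 2016.
- J. Clément-Cottuz, G. Gasso, M. Bérar. Low-rank tensor representations for efficient multimarginal optimal transport. arXiv:2611.30376, 2026.
- P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.
- S. Di Marino, A. Gerolin, L. Nenna. Optimal transportation theory with repulsive costs. In *Topological Optimization and Optimal Transport*, De Gruyter, 2017.
- J. Draisma, E. Kushilevitz, E. Weinreb. Partition arguments in multiparty communication complexity. *Theoret. Comput. Sci.*, 2011.
- S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 2015.
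- A. Forrow, J.-C. Hütter, M. Nitzan, P. Rigollet, G. Schiebinger, J. Weed. Statistical optimal transport via factored couplings. *AISTATS*, 2019.
- H. Fournier, G. Malod, M. Szusterman, S. Tavenas. Nonnegative rank measures and monotone algebraic branching programs. *FSTTCS*, 2019.
- M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 2016.
- I. Haasler, A. Ringh, Y. Chen, J. Karlsson. Multimarginal optimal transport with a tree-structured cost and the Schrödinger bridge problem. *SIAM J. Control Optim.*, 2021.
- L.-H. Lim, P. Comon. Nonnegative approximations of nonnegative tensors. *J. Chemometrics*, 2009.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- N. Nisan. Lower bounds for non-commutative computation. *STOC*, 1991.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
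- A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.
- M. Scetbon, M. Cuturi, G. Peyré. Low-rank Sinkhorn factorization. *ICML*, 2021.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

## A Proof details

### A.1 Proof of Property 2.1

The first chain follows from the inclusions between the feasible sets. For the last inequality, fix the factors of an optimal Tucker coupling and let the core vary while keeping its $d$ marginals. This preserves feasibility, and the cost is linear in the core. The minimum is attained at a vertex of a polytope defined by nonnegativity and $dr$ equations, as in Anderes et al. (2016). That vertex has at most $dr$ nonzero entries, so it gives a mixture of at most $dr$ product measures. ∎

### A.2 Proof of Property 3.1

Let $\mathcal T$ be optimal for $\mathrm{LRMOT}_r$ and let $\eta=\varepsilon/d$. For each $k$, the conditional laws $\mathcal T(\cdot\mid x_k)$ lie in the $\ell_1$ unit ball of a space of dimension at most $r$. By the volume bound for nets, $\mathcal X_k$ splits into at most $(1+2/\eta)^r$ cells, within each of which these laws are at TV distance at most $\eta$.

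Let $K_k$ be the Markov kernel that resamples $x_k$ from $a^{(k)}$ conditioned on its cell. Applying $K_k$ to mode $k$ preserves all marginals and moves $\mathcal T$ by at most $\eta$ in TV. Markov kernels contract TV, so applying all of them moves $\mathcal T$ by at most $d\eta=\varepsilon$. The result is a Tucker coupling whose latent variables are the cells. ∎

### A.3 Proof of Theorem 3.2

Fix integers $n\ge12$ and $L\ge1$. The set of *slots* is $\mathcal J=\{12,13,23\}\times[L]\times[n]$, and the first entry of a slot is its *edge*. Let $\mathcal J_k$ be the set of slots whose edge contains $k$. Let $a^{(k)}$ be uniform on $\mathcal X_k=[n]^{\mathcal J_k}$.

For a slot $j$ on the edge $kl$, set $M_j=\mathbf 1[x_{k,j}=x_{l,j}]$. Define
$$u_{e,t}=\sum_{i=1}^nM_{(e,t,i)},\qquad u_t=(u_{12,t},u_{13,t},u_{23,t}).$$
With $\Phi$ as in (2), let $\mathcal T^\star$ be the probability tensor proportional to $\prod_{t\le L}\Phi(u_t)$. Finally, put
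$$\psi(u)=\mathbf 1[u=1]-\mathbf 1[u=0],\qquad \Psi(u_t)=\prod_e\psi(u_{e,t})\in\{-1,0,1\}.$$

**Lemma A.1.** *The tensor $\mathcal T^\star$ is feasible for $\mathrm{LRMOT}_{n^{6L}}$. Under $\mathcal T^\star$, the $u_t$ are independent and $\mathbb E\Psi(u_t)\le-1/100$.*

*Proof.* Write
$$\Phi=u_{12}u_{13}\big(h(u_{23})-u_{23}\big)+u_{23}\big(u_{12}h(u_{13})+u_{13}h(u_{12})\big).$$
Every term is nonnegative. In the mode-1 unfolding, nonnegative functions of $u_{23}$ only rescale columns.

For $e\in\{12,13\}$, the function $\binom{u_e}{m}$ is a sum of $\binom nm n^m$ nonnegative rank-one matrices, one for each set of $m$ slots and each common value on that set. Nonnegative rank is subadditive, and it is submultiplicative under entrywise products. The unfolding of $\Phi$ therefore has nonnegative rank at most
$$n^4+2n^2\Big(1+\binom n2n^2\Big)\le n^6.$$
That of $\mathcal T^\star$ has nonnegative rank at most $n^{6L}$. The other modes are symmetric.

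Under the uniform product measure, the $M_j$ are independent Bernoulli$(1/n)$ variables, even conditionally on any single $x_k$. Hence $\mathcal T^\star$ has uniform marginals, and the $u_t$ are independent under it.

For $u\sim\mathrm{Bin}(n,1/n)$, let $p=\mathbb P(u=1)=(1-1/n)^{n-1}\ge1/e$. Then
$$\mathbb Eu=1,\qquad\mathbb Eh(u)\le\tfrac32,\qquad\mathbb E[u\psi(u)]=p,\qquad\mathbb E[h(u)\psi(u)]=\mathbb E\psi(u)=p/n .$$
Under the product measure, it follows that $\mathbb E\Phi\le7/2$ and $\mathbb E[\Phi\Psi]=-p^3(1-3/n)$. The mean of $\Psi$ under $\mathcal T^\star$ is the ratio $\mathbb E[\Phi\Psi]/\mathbb E\Phi$, which is at most $-\frac27\cdot\frac34e^{-3}<-\frac1{100}$. ∎

For $A\subseteq\mathcal J$, let $\mathbb Q_A$ be the law of $M=(M_j)$ when $M_j=1$ on $A$ and the other entries are independent Bernoulli$(1/n)$. Under $\mathbb Q_A$, the counts $u_{e,t}$ are independent. The mean of $\psi(u_{e,t})$ is $p/n$, $p$ or $0$, according as $A$ contains zero, one, or at least two of the slots $(e,t,\cdot)$. Therefore
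$$\mathbb E_{\mathbb Q_A}\Psi(u_t)\ge0\qquad\text{for all }A\text{ and }t. \tag{5}$$

**Lemma A.2.** *For every $L\ge1$ and $\eta\in(0,1)$, there is $c>0$ such that the following holds for $n\ge1/c$. If the probability measures $\mu_k$ satisfy $\mu_k\le e^{cn}a^{(k)}$, then the law of $M$ under $\mu_1\otimes\mu_2\otimes\mu_3$ is within TV distance $5\eta$ of a mixture of the laws $\mathbb Q_A$.*

*Proof.* Choose $\delta\in(0,\ln2]$ such that $\exp(6Le^{2\delta})-\exp(6L)\le\eta$. Then take $c=\eta\delta/(9+9\ln(1/\eta))$.

*Decomposition.* We use the peeling argument of Göös et al. (2016). Start from $\nu=\mu_k$. While the mass $|\nu|$ is at least $\eta$, choose a largest set $I\subseteq\mathcal J_k$ for which some $\alpha\in[n]^I$ satisfies
$$\nu(x_I=\alpha)\ge(e^\delta/n)^{|I|}\,|\nu|.$$
The empty set always qualifies. Remove from $\nu$ its restriction to $\{x_I=\alpha\}$, and call the normalized restriction a *piece*. This process terminates because the support of $\nu$ shrinks.

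A piece is constant on $I$. By maximality, it satisfies
$$\mathbb P(x_S=\beta)\le(e^\delta/n)^{|S|}\qquad\text{for all }S\subseteq\mathcal J_k\setminus I\text{ and all }\beta. \tag{6}$$
Since $\nu(x_I=\alpha)\le e^{cn}n^{-|I|}$, we also have $|I|\le(cn+\ln(1/\eta))/\delta\le\eta n/9$.

Up to a mass of $3\eta$, the measure $\mu_1\otimes\mu_2\otimes\mu_3$ is a mixture of products of three pieces. It suffices to show that, under each such product, $M$ is within $2\eta$ of some $\mathbb Q_A$.

*Fixed slots.* Let $F$ be the union of the three sets $I$, so that $|F|\le\eta n/3$. Let $A$ be the set of slots that are fixed to the same value at both ends of their edge. For $j\in F\setminus A$, (6) gives $\mathbb P(M_j=1)\le2/n$, and under $\mathbb Q_A$ this probability is $1/n$. Replacing $(M_j)_{j\in F}$ by the indicator of $A$ in both laws thus costs at most $3|F|/n\le\eta$ in total.

*Free slots.* Let $S\subseteq\mathcal J\setminus F$ and $S_k=S\cap\mathcal J_k$, so that $\sum_k|S_k|=2|S|$. For $\alpha\in[n]^S$, write
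$$\mathbb P(x_{k,S_k}=\alpha_{S_k})=(e^\delta/n)^{|S_k|}\big(1-\theta_k(\alpha)\big).$$
By (6), $\theta_k\in[0,1]$. Its average over $\alpha$ is $1-e^{-\delta|S_k|}\le\delta|S_k|$. By independence of the pieces,
$$n^{|S|}\,\mathbb P(M_j=1\ \forall j\in S)=e^{2\delta|S|}\,\operatorname{avg}_\alpha\prod_k(1-\theta_k(\alpha))\in\big[1-2\delta|S|,\ e^{2\delta|S|}\big].$$
This probability thus differs from $n^{-|S|}$ by at most $n^{-|S|}(e^{2\delta|S|}-1)$.

By inclusion–exclusion, the $\ell_1$ distance between the law of $(M_j)_{j\notin F}$ and the product Bernoulli law is at most
$$\sum_{S\subseteq\mathcal J}\Big(\frac2n\Big)^{|S|}\big(e^{2\delta|S|}-1\big)\le\sum_{m\ge0}\frac{(6L)^m}{m!}\big(e^{2\delta m}-1\big)\le\eta .\qquad∎$$

**Proof of the theorem.** Let $\mathcal T=\sum_{s\le R}g_s\,p_s^{(1)}\otimes p_s^{(2)}\otimes p_s^{(3)}$ belong to $\Pi(\mathbf a)$, with $R\le\eta e^{cn}$. The components with $g_s<\eta/R$ have total mass at most $\eta$. Since $g_sp_s^{(k)}\le a^{(k)}$, all other components satisfy the hypothesis of Lemma A.2. Under $\mathcal T$, the law of $M$ is therefore within $6\eta$ of a mixture of the laws $\mathbb Q_A$.

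Take $n=\lfloor r^{1/(6L)}\rfloor$, so that $\mathcal T^\star$ is feasible for $\mathrm{LRMOT}_r$.

For (i), let $L=1$, $\eta=1/2400$ and $\mathcal C=(1+\Psi(u_1))/2$. Lemma A.1 gives $\mathrm{LRMOT}_r\le\frac12-\frac1{200}$. Inequality (5) gives $\mathrm{CPMOT}_R\ge\frac12-6\eta=\frac12-\frac1{400}$. For large $r$, the condition on $R$ holds whenever $R\le\exp(cr^{1/6}/2)$.

For (ii), let $L=\lceil80000\ln(2/\varepsilon)\rceil$, $\eta=\varepsilon/12$ and
$$\mathcal C=\mathbf 1\Big[\frac1L\sum_t\Psi(u_t)>-\frac1{200}\Big].$$
By Hoeffding's inequality, the cost is at most $e^{-L/80000}\le\varepsilon/2$ under $\mathcal T^\star$, and at least $1-\varepsilon/2$ under every $\mathbb Q_A$. Hence $\mathrm{CPMOT}_R\ge1-\varepsilon/2-6\eta=1-\varepsilon$. For large $r$, the condition on $R$ holds whenever $R\le\exp(r^{1/(7L)})$. ∎

### A.4 Proof of Theorem 4.1

Let $X\sim\mathcal T$, where $\mathcal T$ is optimal for $\mathrm{LRMOT}_r$, and let $S_1,\dots,S_d$ be as in (1). Set
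$$\rho=\ln r,\quad\eta=\frac\varepsilon{12},\quad b=\Big\lceil\frac\rho{\eta^3}\Big\rceil,\quad\Lambda=\Big\lceil\frac{b\rho}{\eta^2}\Big\rceil,\quad\Delta=\frac{4\Lambda b\rho}\eta .$$
Then $\Delta=O(\rho^4/\varepsilon^9)$, so it suffices to treat $R\ge e^\Delta/\eta^2$.

Write $w_{lk}=w_{kl}$, $\bar w=\sum_{k<l}w_{kl}$ and $D_k=\sum_{l\ne k}w_{kl}$, so that $\sum_kD_k=2\bar w$. Call an edge $\{k,l\}$ *heavy* if $w_{kl}>\max(D_k,D_l)/b$, and *light* otherwise. Each mode lies on at most $b$ heavy edges. For each heavy edge $e$, fix one endpoint $o(e)$.

**Step 1: a random transcript.** We build transcripts $W_0,\dots,W_{\Lambda d}$, starting from the empty one. Given $W_t$, define a *sample of mode $k$* as a tuple $B_k=(B_{k,e})$ indexed by the heavy edges at $k$. Conditionally on $X$, the latent variables and $W_t$, its entries are independent, with
$$B_{k,e}\sim\mathbb P\big(S_{o(e)}\in\cdot\mid X_k,W_t\big).$$

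To obtain $W_{t+1}$, choose $k\in[d]$ uniformly. With probability $\eta/\Lambda$, append $X_k$, which we call *revealing* $k$. Otherwise, append a fresh sample $B_k$. The chosen mode and the type of step are independent of everything before, and are recorded in the transcript.

Each appended entry depends only on the past transcript and one $X_k$. The likelihood of a transcript given $X$ and the latent variables is therefore a product $\prod_kf_k(X_k)$. Multiplying the joint law $p_s(x_k)N_s(x_{-k})$ of $(X,S_k)$ by this product preserves its factorized form, so
$$X_k\perp X_{-k}\mid(S_k,W_t). \tag{7}$$

Let $\tau$ be independent and uniform in $\{0,\dots,\Lambda d-1\}$, and let $W=W_\tau$. Note that $W$ determines $\tau$. From now on, $B_k$ denotes a fresh sample given $W$. For every $j$, the chain rule gives
$$\rho\ge I(S_j;W_{\Lambda d})=\Lambda\sum_k\Big[\frac\eta\Lambda\,I(S_j;X_k\mid W)+\Big(1-\frac\eta\Lambda\Big)I(S_j;B_k\mid W)\Big].$$
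Consequently, for all $j$ and $k$,
$$\sum_lI(S_j;X_l\mid W)\le\frac\rho\eta,\qquad I(S_j;B_k\mid W)\le\frac{2\rho}\Lambda. \tag{8}$$

**Step 2: independent latent variables on the edges.** Given $W$, draw $A_e\sim\mathbb P(S_{o(e)}\in\cdot\mid W)$ independently over the heavy edges. Write $A=(A_e)_e$ and $A_k=(A_e)_{e\ni k}$. Given $W$, the law of $A_k$ is the product of the laws of the entries of $B_k$.

Order the heavy edges at $k$. Given $W$, the triples $(B_{k,e},X_k,B_{k,<e})$ and $(S_{o(e)},X_k,B_{k,<e})$ have the same law. By (8),
$$\mathrm{KL}\big((W,B_k)\,\|\,(W,A_k)\big)=\sum_eI(B_{k,e};B_{k,<e}\mid W)\le\sum_eI(S_{o(e)};B_k\mid W)\le\frac{2b\rho}\Lambda\le2\eta^2 .$$

Let $\pi_k(\cdot\mid W,\beta)$ be the law of $X_k$ given $W$ and $B_k=\beta$. If that event has probability zero, take $a^{(k)}$ instead. Given $(W,A)$, draw $X'_k\sim\pi_k(\cdot\mid W,A_k)$ independently over $k$. Pinsker's inequality gives
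$$\mathrm{TV}\big((W,A_k,X'_k),\,(W,B_k,X_k)\big)\le\eta. \tag{9}$$

**Step 3: the cost of $X'$.** Let $e=\{k,l\}$ be heavy. The variables $X'_k$ and $X'_l$ are independent given $(W,A_e)$. By (7), $X_k$ and $X_l$ are independent given $(W,S_{o(e)})$. The two conditioning pairs have the same law.

Moreover, $(W,B_{k,e},X_k)$ has the same law as $(W,S_{o(e)},X_k)$, and likewise for $l$. Applying (9) at both endpoints gives
$$\mathrm{TV}\big((X'_k,X'_l),(X_k,X_l)\big)\le2\eta.$$

Now let $\{k,l\}$ be light, and assign it to an endpoint $k$ with $w_{kl}\le D_k/b$. Here $X'_k$ and $X'_l$ are independent given $W$. By (7), $I(X_k;X_l\mid W)\le I(S_k;X_l\mid W)$. Hence (9) and Pinsker's inequality give
$$\mathrm{TV}\big((X'_k,X'_l),(X_k,X_l)\big)\le2\eta+\sqrt{I(S_k;X_l\mid W)/2}.$$
The edges assigned to $k$ satisfy $\sum w_{kl}^2\le D_k^2/b$. By Cauchy–Schwarz and (8), their square-root terms, weighted by $w_{kl}$, sum to at most $D_k\sqrt{\rho/(2b\eta)}\le\eta D_k$. Summing over all edges,
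$$\mathbb E\,\mathcal C(X')\le\mathrm{LRMOT}_r+4\eta\bar w. \tag{10}$$

**Step 4: each marginal is only mildly constrained.** Let
$$\iota_k=\ln\frac{\pi_k(X_k\mid W,B_k)}{a^{(k)}(X_k)}.$$
The *schedule* consists of $\tau$ and the modes and step types recorded in $W$. It is independent of $X$. It reveals $k$ with probability at most $\eta$. The number $m_k$ of samples of mode $k$ that it contains has mean at most $\Lambda$.

Condition on a schedule that does not reveal $k$. Given $X_{-k}$ and the past, entries produced by other modes carry no information on $X_k$. Each sample of mode $k$ has entropy at most $b\rho$. Also, $I(X_k;X_{-k})\le\rho$ by (1). The conditional mean of $\iota_k$ is therefore
$$I(W,B_k;X_k)\le I(X_{-k};X_k)+I(W,B_k;X_k\mid X_{-k})\le\rho+(m_k+1)b\rho .$$
The negative part of a log-likelihood ratio has mean at most $1$. Markov's inequality now gives
$$\mathbb P(\iota_k>\Delta)\le\eta+\frac{1+\rho+(\Lambda+1)b\rho}\Delta\le2\eta. \tag{11}$$

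**Step 5: keeping $R$ components.** Draw $R$ independent copies $(W^i,A^i)$ of $(W,A)$, and set
$$\widehat{\mathcal T}=\frac1R\sum_{i=1}^R\bigotimes_k\pi_k(\cdot\mid W^i,A^i_k).$$
Its expected cost is $\mathbb E\,\mathcal C(X')$. Let $\hat a^{(k)}$ be its $k$-th marginal. We claim that
$$\mathbb E\,\mathrm{TV}(\hat a^{(k)},a^{(k)})\le4\eta. \tag{12}$$

Fix $k$. By (9) and a maximal coupling, we may replace the pairs $(W^i,A_k^i)$ by independent copies of $(W,B_k)$, at a price of $\eta$. The kernel $\pi_k$ then has mean $a^{(k)}$. Split it as $\pi'+\pi''$, where $\pi'$ keeps the entries with $\pi_k(x)\le e^\Delta a^{(k)}(x)$.

We have $\operatorname{Var}\pi'(x)\le e^\Delta a^{(k)}(x)^2$. The empirical mean of $\pi'$ is thus within expected $\ell_1$ distance $\sqrt{e^\Delta/R}\le\eta$ of its expectation. By (11), $\pi''$ has expected mass at most $2\eta$, so it contributes at most $4\eta$ in $\ell_1$. Halving these two terms and adding $\eta$ proves (12).

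Finally, a maximal coupling gives a Markov kernel that maps $\hat a^{(k)}$ to $a^{(k)}$ and moves a point with probability $\mathrm{TV}(\hat a^{(k)},a^{(k)})$. Apply these kernels independently to the $d$ modes of $\widehat{\mathcal T}$. Product measures remain product measures, so the result is feasible for $\mathrm{CPMOT}_R$.

Changing $x_k$ changes the cost by at most $D_k$. By (12), the correction costs at most $4\eta\sum_kD_k=8\eta\bar w$ in expectation. Together with (10), this shows that some realization has cost at most $\mathrm{LRMOT}_r+12\eta\bar w=\mathrm{LRMOT}_r+\varepsilon\bar w$. ∎

### A.5 Proof of Property 4.2

Let $X\sim\mathcal T$ be optimal for $\mathrm{LRMOT}_r$. Define
$$\xi_k=\varphi(X_k),\quad Y_k=\mathbb E[\xi_k\mid S_k],\quad\bar\xi=\frac1d\sum_l\xi_l,\quad Z_k=\frac1{d-1}\sum_{l\ne k}\xi_l,$$
and let $V_k=\mathbb E\|\xi_k-Y_k\|^2$ and $\Gamma_k=\mathbb E\|Y_k-Z_k\|^2$.

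By (1), $\xi_k-Y_k$ is orthogonal to every function of $(S_k,X_{-k})$. Since $\xi_k-\bar\xi=\frac{d-1}d(\xi_k-Z_k)$,
$$\mathrm{LRMOT}_r=d\sum_k\mathbb E\|\xi_k-\bar\xi\|^2=\frac{(d-1)^2}d\sum_k(V_k+\Gamma_k).$$

Consider the Tucker coupling whose core is the law of $(S_1,\dots,S_d)$ and whose factors are the laws of $X_k$ given $S_k$. Its cost is
$$(d-1)\sum_kV_k+\sum_{k<l}\mathbb E\|Y_k-Y_l\|^2\le(d-1)\sum_kV_k+d\sum_k\mathbb E\|Y_k-\bar\xi\|^2 .$$
The decomposition $Y_k-\bar\xi=\frac{d-1}d(Y_k-Z_k)-\frac1d(\xi_k-Y_k)$ is orthogonal. The right-hand side therefore equals
$$\sum_k\Big[\frac{(d-1)^2+d}d\,V_k+\frac{(d-1)^2}d\,\Gamma_k\Big],$$
which is at most $\big(1+\frac d{(d-1)^2}\big)\mathrm{LRMOT}_r$. ∎

### A.6 Proof of Theorem 4.3

Since $a$ has finite support, we may assume that $\varphi$ takes values in a finite-dimensional space, of dimension at least $J$. Let $\Sigma$ be its covariance.

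**Tucker couplings.** Given the latent variables of a Tucker coupling, the $X_k$ are independent. Its cost is therefore
$$\sum_k\mathbb E\big\|\varphi(X_k)-\mathbb E[\varphi(X_k)\mid S_k]\big\|^2+\mathbb E\Big\|\sum_k\mathbb E[\varphi(X_k)\mid S_k]\Big\|^2\ \ge\ d\,q_R .$$

Conversely, take an optimal $k$-means partition with masses $g_s$ and centroids $z_s$, so that $\sum_sg_sz_s=0$. Cut $\mathbb R/\mathbb Z$ into arcs of lengths $g_s$. For a uniform point $U$, let $S_k$ be the arc containing $U+k/d$. Draw the $X_k$ independently from $a$ conditioned on the cells $S_k$.

Each label $s$ occurs $dg_s$ times, up to an error of one. The cost is thus at most $d\,q_R+(\sum_s\|z_s\|)^2$. Taking $R$ equal to the number of atoms gives $\mathrm{MOT}=O(1)$.

**Lower bound for LRMOT.** Let $\mathcal T$ be feasible. The functions $x_k\mapsto\mathcal T(x_k,x_{-k})/a(x_k)$ span a space $\mathcal V_k\subseteq L^2(a)$ that has dimension at most $r$ and contains the constants. Write $\varphi=u_k+v_k$, where $u_k$ is the coordinatewise projection of $\varphi$ onto $\mathcal V_k$.

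Then $v_k(X_k)$ is orthogonal to $u_k(X_k)$ and to every function of $X_{-k}$. Hence $\langle\mathcal C,\mathcal T\rangle\ge\sum_k\mathbb E_a\|v_k\|^2$. Since $\varphi$ is centered, the coordinates of $u_k$ span a space of dimension at most $r-1$. The Eckart–Young theorem gives $\mathbb E_a\|v_k\|^2\ge\sum_{j\ge r}\lambda_j$.

**Upper bound for LRMOT.** Fix $\sigma,\gamma,\eta>0$. The constants in $O(\cdot)$ may depend on these parameters but not on $d$ or $x$. Let $P$ be the orthogonal projection onto the top $J$ eigenvectors of $\Sigma$. Let $\mathcal V$ be the space of functions on the support of $a$ that are polynomials of degree at most two in $P\varphi$. Then $D=\dim\mathcal V\le\binom{J+2}2\le r$. Put
$$y=d^{-1/2}\sum_k\varphi(x_k),\qquad F(y)=\exp\big(-\|Py\|^2/2\sigma^2\big).$$

*A nearly Gaussian density.* Let $\omega$ be a centered Gaussian vector in the range of $P$ with covariance $\sigma^{-2}P$, so that $F(y)=\mathbb E_\omega e^{i\langle\omega,y\rangle}$. Choose $G$ with $\mathbb P(\|\omega\|>G)\le\eta/2$. With $\theta_k=\langle\omega,\varphi(x_k)\rangle/\sqrt d$, define
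$$H(x)=2\eta+\mathbb E_\omega\Big[\mathbf 1_{\|\omega\|\le G}\prod_{k=1}^d\Big(1+i\theta_k-\frac{\theta_k^2}2\Big)\Big].$$
This function is real, by the symmetry $\omega\mapsto-\omega$. In each variable separately, it belongs to $\mathcal V$.

For $\|\omega\|\le G$, each factor equals $e^{i\theta_k}(1+O(d^{-3/2}))$. The product thus equals $e^{i\langle\omega,y\rangle}+O(d^{-1/2})$. For large $d$, it follows that
$$F(y)+\eta\le H(x)\le F(y)+3\eta, \tag{13}$$
and that changing one variable multiplies $H$ by $1+O(d^{-1/2})$.

*Exact marginals.* Normalize $H$ to a probability density $\widetilde H$ with respect to $a^{\otimes d}$. All its marginals have the same density $f\in\mathcal V$, and $f=1+O(d^{-1/2})$. For large $d$, the function $\beta=1+(1-f)/\gamma\in\mathcal V$ is a positive probability density. Therefore
$$\mathcal T=\frac1{1+\gamma}\Big(\widetilde H+\gamma\prod_k\beta(x_k)\Big)\,a^{\otimes d}$$
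is a coupling with marginals exactly $a$.

*Rank.* In each variable, the density of $\mathcal T$ is a positive multiple of an element of $\mathcal V$ of the form $1+O(d^{-1/2})$. Take a basis $1,e_1,\dots,e_{D-1}$ of $\mathcal V$ with $\|e_i\|_\infty\le1$. The $D$ functions
$$1+e_1,\ \dots,\ 1+e_{D-1},\ \ 1-\frac1D\sum_ie_i$$
are nonnegative and form a basis of $\mathcal V$. The constant $1$ is a combination of them with strictly positive coefficients, so it lies in the interior of the cone they generate. For large $d$, that cone contains every one-variable section of the density. Hence $\operatorname{rank}_+(\mathbf T^{(k)})\le D\le r$ for every $k$.

*Cost.* We have $\langle\mathcal C,\mathcal T\rangle/d=\mathbb E_{\mathcal T}\|y\|^2$. Under $a^{\otimes d}$, the vector $y$ has bounded fourth moments and converges in law to $\zeta\sim\mathcal N(0,\Sigma)$. Let $Z=\mathbb EF(\zeta)>0$. A Gaussian computation gives
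$$\mathbb E[F(\zeta)\zeta]=0,\qquad\frac{\mathbb E[F(\zeta)\|\zeta\|^2]}Z=\sum_{j\le J}\frac{\lambda_j\sigma^2}{\lambda_j+\sigma^2}+\sum_{j>J}\lambda_j .$$
By (13), with expectations on the left taken under $a^{\otimes d}$,
$$\limsup_d\mathbb E[\widetilde H\|y\|^2]\le J\sigma^2+\sum_{j>J}\lambda_j+\frac{3\eta\operatorname{tr}\Sigma}Z,\qquad\limsup_d\big\|\mathbb E[\widetilde Hy]\big\|\le\frac{3\eta\,\mathbb E\|\zeta\|}Z .$$

Under the product density $\prod_k\beta(x_k)$, the vector $y$ has mean $-\mathbb E[\widetilde Hy]/\gamma$ and total variance at most $\max\|\varphi\|^2$. Altogether,
$$\limsup_{d\to\infty}\frac{\mathrm{LRMOT}_r}d\le\sum_{j>J}\lambda_j+J\sigma^2+\frac{3\eta\operatorname{tr}\Sigma}Z+\gamma\max\|\varphi\|^2+\frac1\gamma\Big(\frac{3\eta\,\mathbb E\|\zeta\|}Z\Big)^2 .$$
The constant $Z$ does not depend on $\eta$ or $\gamma$. Letting $\eta\to0$, and then $\gamma\to0$ and $\sigma\to0$, proves the upper bound. ∎
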